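# A short proof of the split-sample limit theorem for Mahalanobis distances

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose the normal model is to be checked for a class of feature vectors. One set of vectors is used to fit the model, and the distances from the fitted centre to the vectors of a second set are then compared with the chi-square distribution. How does the estimation variability from the first set affect this comparison?

The question is answered by the theorem in Section 11.2.B of Hjort (1986). Of the four theorems in that monograph it is the only one with a long proof, and we take it as the main one. It is proved here in full, by a shorter route.

Let $X_1^{(0)},\ldots,X_{n_0}^{(0)}$ (the training set) and $X_1,\ldots,X_n$ (the test set) be independent $N_d(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite and $n_0>d$. Let $\hat\mu_0$ and $\hat\Sigma_0$ be the sample mean and the sample covariance matrix (divisor $n_0-1$) of the training set. The *squared radii* are

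$$R_{*t}^2=(X_t-\hat\mu_0)'\hat\Sigma_0^{-1}(X_t-\hat\mu_0),\quad t=1,\ldots,n. \tag{1.1}$$

Given the training set they are i.i.d., with a distribution function that we call $G_*$. Write $\Gamma_d$ and $\gamma_d$ for the $\chi_d^2$ distribution function and density. The process of interest is $Z_n=Z_{n,1}+Z_{n,2}$, where

$$Z_{n,1}(u)=\sqrt n\,\Big[\frac1n\sum_{t=1}^n I\{R_{*t}^2\le u\}-G_*(u)\Big],\qquad Z_{n,2}(u)=\sqrt n\,\{G_*(u)-\Gamma_d(u)\}. \tag{1.2}$$

The theorem says that these two parts have independent Gaussian limits.

Our proof rests on two observations. First, the inequality $e^x\ge1+x$ gives a linear approximation to $G_*$ with an error bound that is explicit and free of $u$ (Section 2). Second, the variables $G_*(R_{*t}^2)$ are *exactly* independent of the training set (Section 3).

## 2 The probability content of an ellipsoid

### 2.A General considerations

**Lemma.** *Let $f$ and $g$ be positive probability densities on $\mathbb R^d$, and assume that $\ell=\log(f/g)$ has $\int|\ell|\,g<\infty$. Let $K=-\int\ell g$ be the Kullback-Leibler distance. Then, for every Borel set $A$,*

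$$\Big|\int_A f-\int_A g-\int_A(\ell+K)\,g\Big|\le K. \tag{2.1}$$

**Proof.** The function $r=f-g-\ell g=(e^\ell-1-\ell)\,g$ is non-negative and has total integral $K$. The same is then true of $Kg$. The expression to be bounded is $\int_A r-\int_A Kg$, a difference between two numbers in $[0,K]$. ∎

### 2.B Normal case

**Lemma.** *Let $X$ be $N_d(0,I)$, let $a\in\mathbb R^d$, and let $S$ be symmetric and positive definite. Then, for every $u\ge0$,*

$$\Big|\Pr\{(X-a)'S^{-1}(X-a)\le u\}-\Gamma_d(u)-\tfrac12\operatorname{Tr}(S-I)\{\Gamma_d(u)-\Gamma_{d+2}(u)\}\Big|\le K(a,S), \tag{2.2}$$

*where* $K(a,S)=\tfrac12\{a'a+\operatorname{Tr}(S-I)-\log|S|\}$.

**Proof.** Let $g$ be the $N_d(0,I)$ density, let $f(y)=|S|^{1/2}g(a+S^{1/2}y)$ be the density of $S^{-1/2}(X-a)$, and let $A$ be the ball $\{y: y'y\le u\}$. The first two terms of (2.1) are then those of (2.2). Here

$$\ell(y)=\tfrac12\log|S|-\tfrac12a'a-a'S^{1/2}y-\tfrac12y'(S-I)y,$$

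so that $K=K(a,S)$ and

$$\ell(y)+K=\tfrac12\operatorname{Tr}(S-I)-a'S^{1/2}y-\tfrac12y'(S-I)y.$$

By symmetry, $y_i\,g$ and $y_iy_j\,g$ integrate to zero over $A$ for $i\ne j$. Symmetry and the identity $x\gamma_d(x)=d\,\gamma_{d+2}(x)$ also give

$$\int_Ay_i^2\,g=\frac1d\int_Ay'y\,g=\frac1d\int_0^ux\gamma_d(x)\,dx=\Gamma_{d+2}(u).$$

Hence $\int_A(\ell+K)g=\tfrac12\operatorname{Tr}(S-I)\{\Gamma_d(u)-\Gamma_{d+2}(u)\}$. ∎

The bound is of second order. If $e_1,\ldots,e_d$ are the eigenvalues of $S-I$, and none of them is below $-\tfrac12$, then

$$2K(a,S)=a'a+\sum_{i=1}^d\{e_i-\log(1+e_i)\}\le a'a+\operatorname{Tr}\{(S-I)^2\}, \tag{2.3}$$

since $x-\log(1+x)\le x^2$ for $x\ge-\tfrac12$.

## 3 The limit process

Let $D_0[0,\infty]$ be the space of right continuous functions with left limits on the compact half line that are zero at both ends, with the Skorohod topology. Write $\|\cdot\|$ for the supremum norm. Besides the multivariate central limit theorem we use two textbook results, both found in Billingsley (1999).

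- *Donsker's theorem* (Section 14). If $U_1,\ldots,U_n$ are i.i.d. uniform on $[0,1]$, then
$$B_n(v)=\sqrt n\,\Big[\frac1n\sum_{t=1}^nI\{U_t\le v\}-v\Big] \tag{3.1}$$
converges in distribution in $D[0,1]$ to the Brownian bridge $W^0$.
- *Skorohod's representation theorem* (Section 6). If $\xi_n\to_D\xi$ in a separable metric space, then there are copies of $\xi_n$ and $\xi$, on one probability space, with $\xi_n\to\xi$ almost surely.

Recall also that Skorohod convergence to a continuous function is the same as uniform convergence.

**Theorem** (Hjort, 1986). *Let $n$ and $n_0$ tend to infinity with $n/n_0\to c<\infty$, and put*

$$h(u)=\tfrac12\sqrt{2cd}\,\{\Gamma_d(u)-\Gamma_{d+2}(u)\}.$$

*Then*

$$(Z_{n,1},Z_{n,2})\to_D\big(W^0\circ\Gamma_d,\ hN\big)\quad\text{in } D_0[0,\infty]\times D_0[0,\infty],$$

*where $N$ is standard normal and independent of $W^0$. Moreover $Z_n\to_D Z=W^0\circ\Gamma_d+hN$, which is Gaussian with mean zero and*

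$$\operatorname{cov}\{Z(u),Z(v)\}=\Gamma_d(u)\{1-\Gamma_d(v)\}+h(u)h(v),\quad u\le v. \tag{3.2}$$

**Proof.** Applying $x\mapsto\Sigma^{-1/2}(x-\mu)$ to all the data leaves (1.1) unchanged, so we may take $\mu=0$ and $\Sigma=I$.

The function $G_*$ is continuous and strictly increasing on $[0,\infty)$, since $X_t$ has a positive density. Given the training set, the variables $U_t=G_*(R_{*t}^2)$ are therefore i.i.d. uniform. This conditional distribution is the same for every training set, so $(U_1,\ldots,U_n)$ is independent of the training set. With $B_n$ as in (3.1),

$$Z_{n,1}=B_n\circ G_*. \tag{3.3}$$

Next, $\hat\Sigma_0$ differs by $O_p(1/n_0)$ from the average of the matrices $X_t^{(0)}(X_t^{(0)})'$. The central limit theorem gives

$$T_n=\sqrt{n_0}\,(\hat\mu_0,\ \hat\Sigma_0-I)\to_D(M,V),$$

a zero mean normal limit with $\operatorname{Var}(\operatorname{Tr}V)=\operatorname{Var}\chi_d^2=2d$. Thus $N=\operatorname{Tr}V/\sqrt{2d}$ is standard normal.

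Since $B_n$ and $T_n$ are independent, they converge jointly, to a $W^0$ and an $(M,V)$ that are independent. By (1.2) and (3.3) the pair $(Z_{n,1},Z_{n,2})$ is a function of $(B_n,T_n)$. The representation theorem therefore lets us assume, without changing its distribution, that

$$\|B_n-W^0\|\to0\quad\text{and}\quad T_n\to(M,V)$$

almost surely. Fix an outcome for which this holds.

As $T_n$ is bounded, (2.3) shows that $\sqrt n\,K(\hat\mu_0,\hat\Sigma_0)=O(\sqrt n/n_0)\to0$. Also $\sqrt n\operatorname{Tr}(\hat\Sigma_0-I)\to\sqrt{2cd}\,N$. Taking $(a,S)=(\hat\mu_0,\hat\Sigma_0)$ in (2.2) and multiplying by $\sqrt n$, we get

$$\|Z_{n,2}-hN\|\to0.$$

In particular $\|G_*-\Gamma_d\|\to0$. By (3.3) and the uniform continuity of $W^0$,

$$\|Z_{n,1}-W^0\circ\Gamma_d\|\le\|B_n-W^0\|+\|W^0\circ G_*-W^0\circ\Gamma_d\|\to0.$$

So both parts, and their sum, converge uniformly with probability one. This implies the stated convergence in distribution. That $Z$ is zero mean Gaussian with covariance (3.2) follows from the independence of $W^0$ and $N$. ∎

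**Remark 1.** The same argument gives a finite-sample bound. With $\mu=0$ and $\Sigma=I$, the inequality $-\log x\le1/x-1$ shows that

$$2K(\hat\mu_0,\hat\Sigma_0)\le\hat\mu_0'\hat\mu_0+\operatorname{Tr}\hat\Sigma_0+\operatorname{Tr}\hat\Sigma_0^{-1}-2d.$$

For $n_0>d+2$ the three random terms have means $d/n_0$, $d$ and $d(n_0-1)/(n_0-d-2)$, the last by the formula for the inverse Wishart mean (Mardia, Kent and Bibby, 1979, Ch. 3). Returning to general $\mu$ and $\Sigma$, (2.2) yields

$$E\,\Big\|Z_{n,2}-\tfrac12\sqrt n\,\operatorname{Tr}(\Sigma^{-1}\hat\Sigma_0-I)\,(\Gamma_d-\Gamma_{d+2})\Big\|\le\frac{\sqrt n\;d(d+2)}{2(n_0-d-2)}. \tag{3.4}$$

**Remark 2.** Hjort's corrected Pearson test follows directly. Take cut points $0=c_0<\cdots<c_m=\infty$. Let $M_j$ count the squared radii in $(c_{j-1},c_j]$, and let $p_j$ be the $\chi_d^2$ probability of this cell. Define vectors $y$, $q$, $w$ by

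$$y_j=\frac{M_j-np_j}{\sqrt{np_j}},\qquad q_j=\sqrt{p_j},\qquad w_j=\frac{h(c_j)-h(c_{j-1})}{\sqrt{p_j}}.$$

By the theorem $y\to_DN_m(0,\,I-qq'+ww')$, where $q'q=1$ and $q'w=h(\infty)-h(0)=0$. The limit has variance $0$ along $q$, variance $1+w'w$ along $w$, and variance $1$ in the directions orthogonal to both. It follows that

$$y'y-\frac{(w'y)^2}{1+w'w}\to_D\chi_{m-1}^2.$$

## 4 Concluding remarks

The theorem, the decomposition (1.2) and the test of Remark 2 are due to Hjort (1986), whose proof is the only earlier one we know of. From it we have kept the change of variables that turns the ellipsoid into a ball, the truncated second moment in 2.B, and the view of $Z_{n,1}$ as a Donsker process with a random change of time.

Three parts of that proof have been removed.

1. The Taylor expansion of $G_*$, with differentiation under the integral sign, derivatives of determinants and remainder terms to be controlled, is replaced by (2.1).
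2. Tightness of $Z_{n,2}$ need not be considered, since the bound in (2.2) does not involve $u$.
3. Independence of the two limits was reached there through joint asymptotic normality, a vanishing covariance and uniform integrability. Here it is inherited from an independence that holds for every $n$.

The theorem can also be approached through the general theory of empirical processes indexed by estimated functions, see van der Vaart and Wellner (2007). Albisetti, Balabdaoui and Holzmann (2020) apply that theory to standardised vectors, and Fava (2025) treats general split-sample processes. On that route one shows that the ellipsoids form a Donsker class, by Vapnik-Chervonenkis or entropy arguments, and a differentiability argument, uniform in $u$, is still needed for $Z_{n,2}$. The proof above needs neither.

The ingredients are classical, and we claim only their use for the present purpose. The function $e^\ell-1-\ell$ is the one used in the standard proof that the Kullback-Leibler distance is non-negative. Controlling a remainder through its sign and its total integral is in the spirit of Scheffé (1947). The term $\int_A(\ell+K)g$ is the covariance between the indicator of $A$ and the log-likelihood ratio, familiar from score identities and linear response theory. The passage to the $U_t$ is the probability integral transform, applied conditionally.

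The quantity $G_*(u)$ is the coverage of an estimated ellipsoid, and approximations to it have long been used for tolerance regions, see John (1963) and Guttman (1970). When the same data serve for both fitting and testing, the exact independence of Section 3 is lost and the limit is different. For that situation see Durbin (1973), Moore and Stubblebine (1981) and Koziol (1982).
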